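# A MINIMAX METHOD CAN CONVERGE ONLY LINEARLY WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Han [1978] gave two second order sufficiency conditions for a minimax problem, one on a cone and a stronger one on a subspace. He showed superlinear convergence of his variable metric method only in situations where the stronger one holds. We ask whether the cone condition is enough, and find that it is not. On a problem with six quadratic functions of five variables, whose gradients are affinely independent, the method converges only linearly from an open set of initial points and matrices. Every stepsize is one and the update is never damped. Such a problem exists for each update in the convex Broyden class. Except for the DFP update, we also show that the behavior survives small changes of the Hessians and arbitrary higher order terms. If the matrices and their inverses are assumed bounded, the cone condition does make convergent unit-step runs of the BFGS update R-superlinear. This is false for every other member of the class.

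## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n}\ \psi(x),\qquad \psi(x)=\max_i f_i(x), \tag{1.1}$$

for finitely many twice continuously differentiable functions $f_i$. Han [7] solves it by a sequence of quadratic programs whose matrices are updated by Powell's damped BFGS scheme [10].

Two sufficient conditions for a local solution appear in [7]. The first asks that the Hessian of the Lagrangian be positive on the tangent cone. The second asks the same on a subspace containing that cone. Han's rate theorems use either the second condition, or the first together with strict complementarity, under which the two coincide. Can the update produce superlinear convergence when the curvature is positive only on the cone?

Later work makes a positive answer plausible. Bonnans [1] proved that the method with exact Hessians converges quadratically under the cone condition, if the multiplier is unique and the Hessians are Lipschitz. Conditions of Dennis–Moré type for superlinear convergence without strict complementarity are given in [1,5,11]. These conditions must still be verified for a particular update. To our knowledge it has not been decided whether the BFGS update satisfies them under the cone condition. For strongly convex smooth problems, superlinear convergence is known for the convex Broyden class with DFP excluded [3].

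The negative results known to us have other causes. Wright [12] obtains linear convergence from nonunique multipliers. Dai [4] and Mascarenhas [9] construct smooth functions on which BFGS fails to converge. The recent example of Liu, Li and Wen [8] has Q-order one but is still superlinear.

We show that the answer is negative. For the BFGS update there is an explicit quadratic problem on which, from an open set of initial data, every iteration multiplies the error by a number between 0.30 and 0.36. It satisfies all the hypotheses of Han's Theorem 4.6 except strict complementarity. A similar problem exists for each update in the convex Broyden class, and for DFP it is convex. We also prove that BFGS is the only member of the class for which boundedness of the matrices and their inverses restores superlinear convergence.

Section 2 recalls the optimality conditions and presents the problems. Section 3 describes the method. In Section 4 we construct an invariant set for it, and in Section 5 we deduce the rates of convergence.

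For a symmetric matrix $M$ we write $M[a,b]=a^TMb$ and $M[a]=a^TMa$. The relation $M\preceq M'$ means that $M'-M$ is positive semidefinite. The vector of ones is $e$, the coordinate vectors are $u_j$, and all norms are 2-norms.

## 2. Optimality Conditions

Let $L(x,v)=\sum_i v_if_i(x)$, with primes denoting derivatives in $x$. For a point $x^*$ put $I=\{i:f_i(x^*)=\psi(x^*)\}$ and $a_i=f_i'(x^*)$. The pair $(x^*,v^*)$ is *stationary* if

$$v^*\ge0,\qquad e^Tv^*=1,\qquad L'(x^*,v^*)=0,\qquad v_i^*=0\ \text{ for } i\notin I.$$

Put $J=\{i:v_i^*>0\}$ and $G=L''(x^*,v^*)$, and define

$$T=\{d:a_i^Td\le0,\ i\in I\},\qquad \Omega=\{d:a_i^Td=0,\ i\in J\}.$$

Stationarity gives $\max_{i\in I}a_i^Td\ge0$ for all $d$, so $T$ is the tangent cone of [7]. The two conditions are

**(C)** $G[d]>0$ for all nonzero $d\in T$;

**(S)** $G[d]>0$ for all nonzero $d\in\Omega$.

Either one makes $x^*$ a strict local minimum point [7, Theorems 2.3 and 2.5]. We have $T\subset\Omega$, with equality under strict complementarity, that is, when $I=J$. The functions with $i\in I\setminus J$ are called *weakly active*. If there is at most one, then $\Omega=T\cup(-T)$ and the conditions still coincide. The multiplier $v^*$ is *regular* if the $a_i$, $i\in J$, are affinely independent.

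Our problems are posed in $R^5$, with coordinate indices read modulo 5. Let

$$A=\begin{pmatrix}0&2&5&5&2\\2&0&2&5&5\\5&2&0&2&5\\5&5&2&0&2\\2&5&5&2&0\end{pmatrix}.$$

This matrix has the eigenvalue 14 on $e$. On $H=\{w:e^Tw=0\}$ its eigenvalues are $(-7\pm3\sqrt5)/2$, so it is negative definite there. For $\phi\in[0,1]$ and $\varepsilon>0$ put $\eta=1-\phi$ and

$$G=ee^T+\eta\varepsilon A,\qquad f_0(x)=\tfrac12G[x],\qquad f_j(x)=f_0(x)-u_j^Tx\quad(j=1,\dots,5). \tag{2.1}$$

All six functions are active at $x^*=0$, and their gradients $0,-u_1,\dots,-u_5$ are affinely independent. Hence $v^*=(1,0,\dots,0)$ is the only multiplier, and it is regular. We have $T=R^5_+$ and $\Omega=R^5$. Condition (C) holds because $G$ has positive entries, while (S) fails. For $\phi<1$ the matrix $G$ is nonsingular. For $\phi=1$ the functions are convex.

## 3. The Method

Given a point $x$ and a positive definite matrix $B$, let $d$ solve

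$$\min_{d,\delta}\ \delta+\tfrac12B[d]\qquad\text{s.t.}\quad f_i(x)+f_i'(x)^Td\le\delta\ \text{ for all } i, \tag{3.1}$$

and let $\bar v$ be a multiplier of (3.1). The method stops if $d=0$. Otherwise the new point is $\bar x=x+\alpha d$, where

$$\psi(x+\alpha d)-\psi(x)\le-\omega\alpha B[d] \tag{3.2}$$

for a fixed $\omega\in(0,\frac12)$. The stepsize $\alpha=1$ is taken whenever it satisfies (3.2).

Put $s=\bar x-x$, $y=L'(\bar x,\bar v)-L'(x,\bar v)$ and $z=\theta y+(1-\theta)Bs$. Here $\theta=1$ if $s^Ty\ge0.2B[s]$. Otherwise $\theta$ is chosen so that $s^Tz=0.2B[s]$, and the update is called *damped*. The new matrix is

$$\bar B=B-\frac{Bss^TB}{B[s]}+\frac{zz^T}{s^Tz}+\phi B[s]\,hh^T,\qquad h=\frac{z}{s^Tz}-\frac{Bs}{B[s]}. \tag{3.3}$$

The method of [7] is the case $\phi=0$ (BFGS). The value $\phi=1$ gives DFP, and $0\le\phi\le1$ is the convex Broyden class. The update satisfies $\bar Bs=z$ and preserves positive definiteness. When $B[s]>0$ it also preserves positive semidefiniteness.

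The following lemma identifies the steps near a stationary point.

**Lemma 3.1** Let $(x^*,v^*)$ be a stationary pair. Let $x_k\to x^*$ with $x_k\ne x^*$. Let positive definite matrices $B_k$ tend to a matrix $B$ that is positive on $T\setminus\{0\}$. Let $d_k,\bar v_k,y_k$ be obtained from $(x_k,B_k)$ with $\alpha=1$, and suppose that $d_k\to0$ and $\bar v_k\to v^*$. Then $y_k=Gd_k+o(\|d_k\|)$, and the pairs $(x_k-x^*,d_k)/\|x_k-x^*\|$ are bounded. Each of their limit points $(p,s)$ satisfies, with $g=Gp+Bs$,

$$p+s\in T,\qquad g^Td\ge0\ \text{ for all } d\in T,\qquad g^T(p+s)=0. \tag{3.4}$$

If $v^*$ is the only multiplier of $x^*$, the assumptions $d_k\to0$ and $\bar v_k\to v^*$ hold automatically.

*Proof:* The statement on $y_k$ follows from the continuity of $L''$.

Put $t_k=\|x_k-x^*\|+\|d_k\|$. Take a subsequence on which $(x_k-x^*,d_k)/t_k\to(p,s)$ and the support $S$ of $\bar v_k$ is constant. Then $J\subset S\subset I$. For $i\in I$ we have

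$$f_i(x_k)+f_i'(x_k)^Td_k=\psi(x^*)+a_i^T(x_k+d_k-x^*)+O(t_k^2).$$

The left side is at most the optimal $\delta_k$, with equality for $i\in S$. Averaging with the weights $v^*$ gives $\delta_k=\psi(x^*)+O(t_k^2)$. Hence $a_i^T(p+s)\le0$ for $i\in I$, with equality for $i\in S$.

The equation $B_kd_k+L'(x_k,\bar v_k)=0$ gives

$$B_kd_k+G(x_k-x^*)+o(t_k)=-\sum_{i\in S}\bar v_{k,i}a_i .$$

Thus $-g$ lies in the closed cone generated by the $a_i$, $i\in S$, and (3.4) follows. If $p=0$, then (3.4) gives $s\in T$ and $B[s]=0$. This is impossible, since $\|p\|+\|s\|=1$. The boundedness follows, and the homogeneous relations (3.4) hold with either normalization.

For the last assertion, suppose that $\|d_k\|\ge c>0$ on a subsequence. With $\delta$ eliminated, the objective of (3.1) is convex, and its value at $d_k$ is at most its value $\psi(x_k)$ at zero. The same bound then holds at $cd_k/\|d_k\|$. A limit $d\neq0$ of these points satisfies

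$$\max_{i\in I}a_i^Td+\tfrac12B[d]\le0.$$

Both terms are nonnegative, so $d\in T$ and $B[d]=0$, a contradiction. Therefore $d_k\to0$. Every limit point of $\bar v_k$ is then a multiplier of $x^*$. ■

## 4. An Invariant Set

In this section $G$ is the matrix in (2.1). A *state* is a pair $\xi=(p,B)$ with $\|p\|=1$ and $B\succeq0$. Neighborhoods are taken within the set of states. For $T=R^5_+$, the relations (3.4) are the optimality conditions of

$$\min_s\ G[p,s]+\tfrac12B[s]\qquad\text{s.t.}\quad p+s\ge0. \tag{4.1}$$

We will show that the solutions $p+s$ can travel around the five edges of $T$ indefinitely. Symmetric cycles also underlie the examples in [4,9].

For a vector $m$ with $e^Tm\ne0$ and $G[m]>0$, define a symmetric matrix $N_m$ by

$$N_mm=0,\qquad N_m[w]=-\varepsilon A[w]+\eta\varepsilon^2\frac{A[m,w]^2}{G[m]}\quad(w\in H).$$

It is positive semidefinite, its kernel is the line through $m$, and it depends only on that line. Moreover,

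$$\eta N_m=\frac{Gmm^TG}{G[m]}-G, \tag{4.2}$$

because both sides annihilate $m$ and agree as quadratic forms on $H$. In particular, $G+\kappa N_m$ is positive definite when $\kappa>\eta$.

The next lemma is related to Fletcher's monotonicity property of the convex class [6], which concerns a positive definite Hessian.

**Lemma 4.1** Let $N_m$ and $N_s$ be defined, and put $\tau=N_m[s]/G[s]$. Suppose that

$$0<\kappa_1<1,\qquad \kappa_2>0,\qquad \kappa_2(1-\phi\tau)>1.$$

Let $B=G+E$ with $\kappa_1N_m\preceq E\preceq\kappa_2N_m$, and let $G+\bar E$ be the matrix (3.3) with $z=Gs$.

(1) We have $\kappa_1N_s\preceq\bar E\preceq\kappa_2N_s$.

(2) Let $\phi<1$ and $\kappa\in\{\kappa_1,\kappa_2\}$. If $G[s,w]=0$ and $\bar E[w]=\kappa N_s[w]$, then $G[m,w]=0$ and $E[w]=\kappa N_m[w]$.

(3) If $\phi=1$ and $E=N_m$, then $\bar E=N_s$.

*Proof:* Scale $s$ so that $G[s]=1$. Both $\bar E$ and $N_s$ annihilate $s$, so it suffices to compare them on vectors $w$ with $G[s,w]=0$. For such $w$, formula (3.3) gives

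$$\bar E[w]=E[w]-\eta\frac{E[s,w]^2}{1+E[s]}=\phi E[w]+\eta\min_t\{E[w+ts]+t^2\}. \tag{4.3}$$

Denote this quantity by $\Lambda(E)$. The last expression shows that $\Lambda$ is monotone in $E$.

We also have

$$N_m[w]=N_s[w]+\frac{\eta N_m[s,w]^2}{1+\eta\tau}.$$

For $\eta>0$ this follows from (4.2), which yields

$$\eta N_m[s,w]=\frac{G[m,s]\,G[m,w]}{G[m]},\qquad 1+\eta\tau=\frac{G[m,s]^2}{G[m]}. \tag{4.4}$$

For $\eta=0$ it holds because $w\in H$. Substitution in (4.3) gives

$$\Lambda(\kappa N_m)=\kappa N_s[w]+\eta\kappa N_m[s,w]^2\,\frac{1-\kappa(1-\phi\tau)}{(1+\eta\tau)(1+\kappa\tau)}. \tag{4.5}$$

The fraction is positive for $\kappa=\kappa_1$ and negative for $\kappa=\kappa_2$. Together with monotonicity this proves (1). Setting $\eta=0$ proves (3).

Under the assumptions of (2), monotonicity and (4.5) force $N_m[s,w]=0$ and

$$\Lambda(E)=\Lambda(\kappa N_m)=\kappa N_m[w].$$

By (4.4), $G[m,s]\ne0$ and therefore $G[m,w]=0$.

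If $\kappa=\kappa_2$, then $\kappa N_m[w]=\Lambda(E)\le E[w]\le\kappa N_m[w]$, as required. If $\kappa=\kappa_1$, the minimum in (4.3) has the same value for $E$ as for the smaller matrix $\kappa N_m$. For the latter it is attained only at $t=0$. It is therefore attained at $t=0$ for $E$ too, and $E[w]=\kappa N_m[w]$. ■

Given $0<\mu_1<\mu_2<1$ and $0<\kappa_1<1<\kappa_2$, let $K$ be the compact set of states $(u_i,B)$ for which

$$\kappa_1N_m\preceq B-G\preceq\kappa_2N_m,\qquad m=u_{i-1}-\mu u_i, \tag{4.6}$$

for some $i$ and some $\mu\in[\mu_1,\mu_2]$. For a state $(p,B)$ with $p$ near $u_i$, define

$$\lambda=\frac{(B-G)[u_{i+1},p]}{B[u_{i+1}]},\qquad s=\lambda u_{i+1}-p,\qquad g=Gp+Bs. \tag{4.7}$$

By construction $g_{i+1}=0$.

**Lemma 4.2** Let $\phi\in[0,1]$, and let $\varepsilon>0$ be sufficiently small. Take $\mu_1=4\varepsilon$, $\mu_2=6\varepsilon$, $\kappa_1=1-\sqrt\varepsilon$ and $\kappa_2=1+\sqrt\varepsilon$. Then at every state of $K$:

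(a) $\mu_1<\lambda<\mu_2$, and $g_j>0$ for $j\ne i+1$;

(b) $B$ has positive entries, and it is positive definite if $\phi>0$;

(c) $G[s]>0.2B[s]>0$;

(d) $G[p,s]+\frac12G[s]<-\omega B[s]$;

(e) $\kappa_2(1-\phi N_m[s]/G[s])>1$.

The same is true for $\phi=0$, $\varepsilon=1/20$, $\mu_1=0.30$ and $\mu_2=0.36$, if $\kappa_1$ and $\kappa_2$ are close enough to 1.

*Proof:* Let $\varepsilon\to0$. All estimates are uniform on $K$. We have $m=u_{i-1}+O(\varepsilon)$ and $B=ee^T+O(\varepsilon)$. The matrix $E=B-G$ equals $N_m+o(\varepsilon)$. Hence

$$\frac{E[u_j,u_i]}{\varepsilon}\ \to\ -A[u_j-u_{i-1},\,u_i-u_{i-1}]=2+A_{j,i-1}-A_{j,i}.$$

For $j=i,\dots,i+4$ these limits are $4,5,2,-1,0$. Thus $\lambda/\varepsilon\to5$. Since $g=\lambda Bu_{i+1}-Eu_i$, the corresponding components of $g/\varepsilon$ tend to $1,0,3,6,5$. This proves (a).

The entries of $B$ tend to 1, and $\kappa_1>\eta$ once $\sqrt\varepsilon<\phi$. This proves (b). Statements (c) and (e) follow from

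$$G[s]=1+O(\varepsilon),\qquad B[s]=1+O(\varepsilon),\qquad N_m[s]=O(\varepsilon).$$

Finally, $G[p,s]+B[s]=g^Ts=-g_i<0$ and $G[s]\le B[s]$. Since $\omega<\frac12$, (d) follows.

In the numerical case, (e) is immediate and (d) follows from the other statements as before. By continuity it suffices to check (a)–(c) for $B=G+N_m=Gmm^TG/G[m]$. Multiply $G$ and $B$ by 20, so that $G$ has first row $(20,22,25,25,22)$. The components $i,\dots,i+4$ of $Gm$ are

$$22-20\mu,\quad 25-22\mu,\quad 25-25\mu,\quad 22-25\mu,\quad 20-22\mu .$$

They are positive, which gives (b). Also $G[m]=20-44\mu+20\mu^2$. Formula (4.7), with components in the same order, gives

$$\lambda=\frac{110-16\mu}{(25-22\mu)^2},\qquad g=\frac{(16,\,0,\,75,\,141,\,110)}{25-22\mu}.$$

On $[0.30,0.36]$ the number $\lambda$ increases from $0.310\ldots$ to $0.357\ldots$, which gives (a). Both $G[m]$ and $G[s]$ exceed 6.7, and $-11<G[m,s]<0$. Therefore

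$$\frac{G[s]}{B[s]}=\frac{G[s]\,G[m]}{G[m,s]^2}>0.37,$$

and (c) holds. ■

We now fix the parameters as in Lemma 4.2. Choose a compact neighborhood $U$ of $K$ on which (a)–(d) hold.

At a state in $U$, the vector $s$ in (4.7) satisfies the optimality conditions of the convex program (4.1). It is the only solution. Indeed, every solution $s'$ has the same gradient $g$, so $p+s'$ is a multiple of $u_{i+1}$, and $B[u_{i+1}]>0$. We may therefore define a continuous map on $U$ by

$$\Theta(p,B)=(u_{i+1},\bar B),$$

where $\bar B$ is given by (3.3) with $z=Gs$. On $K$ we have $-s=u_i-\lambda u_{i+1}$. Lemmas 4.1(1) and 4.2 then show that

$$\Theta(K)\subset K .$$

**Lemma 4.3** There is an open set $W$ of states, containing a state with a positive definite matrix, whose orbits under $\Theta$ remain in $U$. If $\phi<1$, then $W$ and a number $\rho>0$ can be chosen so that the following also holds. Every sequence of states with $\xi_0\in W$, and with $\operatorname{dist}(\xi_{k+1},\Theta\xi_k)\le\rho$ whenever $\xi_k\in U$, remains in $U$.

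*Proof:* Call a state of $K$ *strict* if $\mu_1<\mu<\mu_2$ and both matrix inequalities in (4.6) are strict on $H$.

Suppose that $\xi\in K$, $j\ge2$, and $\Theta^j\xi$ is strict. We claim that $\Theta^j$ maps a neighborhood of $\xi$ into $K$. For an initial state near $\xi$, the $j$-th step starts at a coordinate vector $u_l$. It is therefore a multiple of a vector $m'=u_l-\lambda'u_{l+1}$, and the resulting matrix $B'$ satisfies $(B'-G)m'=0$. The remaining requirements of (4.6) hold by continuity. This proves the claim.

Let $\phi=1$, and take $\xi=(u_i,G+N_m)\in K$. Its matrix is positive definite, and $\Theta^2\xi$ is strict by Lemma 4.1(3). A small neighborhood of $\xi$ serves as $W$.

Let $\phi<1$. We show that $\Theta^4\xi$ is strict for every $\xi\in K$. Let $m_0,\dots,m_4$ be the vectors in (4.6) along the orbit, and let $E_0,\dots,E_4$ be the matrices $B-G$. The bounds on $\mu$ are strict by Lemma 4.2(a).

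If a matrix inequality for $E_4$ is not strict on $H$, then there is a vector $w\ne0$ with

$$G[m_4,w]=0,\qquad E_4[w]=\kappa N_{m_4}[w]$$

for some $\kappa\in\{\kappa_1,\kappa_2\}$. Four applications of Lemma 4.1(2) give $G[m_j,w]=0$ for $j=0,\dots,4$. These equations say that, cyclically, each component of $Gw$ is the next component multiplied by a number in $(0,1)$. Hence $Gw=0$, contrary to the nonsingularity of $G$.

Consequently $K$ has a compact neighborhood $V$ such that $\Theta^4(V)\subset K$ and $\Theta^j(V)\subset\operatorname{int}U$ for $j=0,\dots,3$. By uniform continuity, if $\rho$ is small, a sequence of the stated kind that starts in $V$ stays in $U$ and is in $V$ again after four steps. Take $W=\operatorname{int}V$. It contains $(u_i,G+\kappa_2N_m)$, whose matrix is positive definite. ■

## 5. Rate of Convergence

We can now answer the question of Section 1.

**Theorem 5.1** Let $\phi\in[0,1]$, and let $\varepsilon,\mu_1,\mu_2$ be as in Lemma 4.2. Apply the method with parameter $\phi$ to Problem (2.1). There is a nonempty open set of initial data $(x_0,B_0)$, with $B_0$ positive definite and closed under shrinking $x_0$ by a positive factor, on which the following hold.

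(1) Every stepsize is one, and no update is damped.

(2) For all $k$ we have $x_k\neq0$ and

$$\mu_1\|x_k\|\le\|x_{k+1}\|\le\mu_2\|x_k\|.$$

(3) The multipliers converge to $v^*$.

(4) The matrices $B_k$ are bounded and uniformly positive on $T$. If $\phi>0$, their inverses are bounded too.

Thus $x_k$ converges to $x^*=0$ linearly and not R-superlinearly. For the BFGS update one may take $\varepsilon=1/20$, $\mu_1=0.30$ and $\mu_2=0.36$.

*Proof:* Let $(p,B)\in U$ with $B$ positive definite, and let $x=tp$ with $t>0$. Take $s$ and $g$ from (4.7). If $t$ is below a bound depending only on $U$, then

$$d=ts,\qquad \bar v_j=tg_j\quad(j=1,\dots,5),\qquad \bar v_0=1-te^Tg$$

satisfy the optimality conditions of (3.1).

We have $\psi(x)\ge f_0(x)$. Since $x+d\ge0$, we also have $\psi(x+d)=f_0(x+d)$. Property (d) therefore gives (3.2) with $\alpha=1$. All the functions have Hessian $G$, so $y=Gd$, and by (c) there is no damping.

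Hence the method replaces $(p,B)$ by $\Theta(p,B)$ and $t$ by $\lambda t$. Take all initial data with $\|x_0\|$ small and nonzero, $B_0$ positive definite, and $(x_0/\|x_0\|,B_0)\in W$. The states remain in the compact set $U$, and the assertions follow from (a) and (b). ■

The method is invariant under linear changes of variables, so the example can be rewritten to have the identity as initial matrix.

Positive definiteness by itself is not the obstacle. In the coordinates of (2.1), the identity matrix takes every small $x\ge0$ to the solution in one step, because subtracting it from $G$ leaves nonnegative entries.

For $\phi<1$, neither the symmetry of the example nor its quadratic form is essential.

**Theorem 5.2** Let $\phi<1$ and $\varepsilon$ be as in Theorem 5.1. There is a number $\beta>0$ with the following property. Suppose that $f_0,\dots,f_5$ are twice continuously differentiable, have the same values and gradients at $0$ as the functions (2.1), and satisfy $\|f_i''(0)-G\|<\beta$ for all $i$. Then Condition (C) holds at $0$, and all the conclusions of Theorem 5.1 hold for these functions.

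*Proof:* The cone $T$ and the unique multiplier $v^*$ are unchanged. The Hessian of the Lagrangian is now $G'=f_0''(0)$, which has positive entries for small $\beta$.

Define $\lambda',s',g'$ and $\Theta'$ with $G'$ in place of $G$. For small $\beta$, properties (a)–(c) continue to hold on $U$, and $\Theta'$ is within $\rho/2$ of $\Theta$ there. By (d) we may also arrange that

$$G'[p,s']+\tfrac12\max_if_i''(0)[s']<-\omega B[s']\qquad\text{on }U. \tag{5.1}$$

Now fix the functions. Consider $x=tp$ with $(p,B)\in U$ and $B$ positive definite, and let $t\to0$. We apply Lemma 3.1, the compactness of $U$, and the uniqueness of the solution of (4.1) with $G'$ in place of $G$. They give, uniformly,

$$d=ts'+o(t),\qquad y=G'd+o(t),\qquad \bar v\to v^*.$$

In particular $\bar v_0>0$, so the optimal $\delta$ equals $f_0(x)+f_0'(x)^Td$. Taylor's theorem and $\psi(x)\ge f_0(x)$ now give

$$\psi(x+d)-\psi(x)\le G'[x,d]+\tfrac12\max_if_i''(0)[d]+o(t^2).$$

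By (5.1), the unit step is accepted for small $t$. By (c), it is not damped. By (a), the ratio $\|x+d\|/\|x\|$ lies between $\mu_1$ and $\mu_2$, so $t$ stays small. Finally, the new state is within $\rho/2$ of $\Theta'(p,B)$. Lemma 4.3 keeps all the states in $U$, and the conclusions follow. ■

The linear phase also appears on nearby problems that are strictly complementary. Add $\zeta e^Tx$ to each function in (2.1), where $0<\zeta<1/5$. The multiplier at $0$ becomes $(1-5\zeta,\zeta,\dots,\zeta)$, and even the first order sufficiency condition of [7, Theorem 2.2] holds.

**Corollary 5.3** Let $\phi<1$ and $\varepsilon$ be as in Theorem 5.1. There are a constant $C$ and a nonempty open set of initial data, both independent of $\zeta$, from which the method needs at least

$$\frac{\log\big(\|x_0\|/(C\zeta)\big)}{\log(1/\mu_1)}$$

iterations on this problem to reach $\|x_k\|<C\zeta$.

*Proof:* Repeat the proof of Theorem 5.1 with $Gp+(\zeta/t)e$ in place of $Gp$. Suppose that $t\ge C\zeta$ with $C$ large. Then the strict inequalities (a), (c) and (d) persist, and the new state is within $\rho$ of $\Theta(p,B)$. By Lemma 4.3, $\|x_{k+1}\|\ge\mu_1\|x_k\|$ until the stated ball is reached. ■

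Theorem 5.1 bounds the inverse matrices only when $\phi>0$. The next result shows that this restriction is necessary. Its proof uses a function of the kind introduced by Byrd and Nocedal [2], written for the inverse matrix. The decrease of this function does not require $G$ to be definite.

**Theorem 5.4** Let $\phi=0$. Consider an infinite run of the method on a problem (1.1), in which the stepsize is eventually one and $(x_k,v_k)$ converges to a stationary pair satisfying (C). If $B_k$ and $B_k^{-1}$ are bounded, then $x_k$ converges R-superlinearly. Neither regularity nor strict complementarity is needed.

*Proof:* Define

$$\Psi(B)=\operatorname{tr}(GB^{-1})+\log\det B .$$

For $B$ positive definite and $s\neq0$, put $D(B,s)=\Psi(B)-\Psi(\bar B)$, where $\bar B$ is the possibly damped update with $y=Gs$. The function $D$ is continuous, independent of the length of $s$, and invariant under linear changes of variables.

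To evaluate it, we may take $B$ to be the identity and $\|s\|=1$. Write $Gs=\gamma s+w$ with $s^Tw=0$, and put $\sigma=\max(\gamma,0.2)$. Then $z=\sigma s+\theta w$ and $\det\bar B=\sigma$. The inverse BFGS formula gives

$$\bar B^{-1}=B-ss^T-\frac\theta\sigma(sw^T+ws^T)+\Big(\frac{\theta^2\|w\|^2}{\sigma^2}+\frac1\sigma\Big)ss^T .$$

Therefore

$$D=\Big(\gamma-\frac\gamma\sigma-\log\sigma\Big)+\frac\theta\sigma\Big(2-\frac{\theta\gamma}\sigma\Big)\|w\|^2 .$$

The coefficient of $\|w\|^2$ is positive, since $0<\theta\le1$ and $\gamma\le\sigma$. The first term equals $\gamma-1-\log\gamma$ when $\gamma\ge0.2$, and it equals $\log5-4\gamma>0$ otherwise. Thus $D\ge0$, with equality only if $Bs=Gs$.

Along the run we have $y_k=Gs_k+o(\|s_k\|)$, and the $B_k$ lie in a compact set of positive definite matrices. Hence

$$\Psi(B_k)-\Psi(B_{k+1})=D_k+o(1),\qquad D_k=D(B_k,s_k).$$

Since $\Psi(B_k)$ is bounded, the averages of the nonnegative numbers $D_k$ tend to zero.

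Put $q_k=\|x_{k+1}-x^*\|/\|x_k-x^*\|$. Lemma 3.1, applied to subsequences on which $B_k$ converges, shows that $q_k$ is bounded.

Suppose that $D_k\to0$ along a subsequence, and let $(p,s,B)$ be a corresponding limit as in Lemma 3.1. Then $Bs=Gs$. By (3.4), $p+s\in T$ and $G[p+s]=0$, so (C) gives $p+s=0$. Therefore $q_k\to0$ along that subsequence.

It follows that, for each $c>0$, the indices with $q_k>c$ have density zero. Since $q_k$ is bounded, $\frac1k\sum_{j<k}\log q_j\to-\infty$. This is R-superlinear convergence. ■

Combining Theorems 5.1 and 5.4, we obtain the following characterization.

**Corollary 5.5** Let $\phi\in[0,1]$. Consider all infinite runs, on all problems (1.1), that eventually take unit steps and converge with their multipliers to a stationary pair satisfying (C).

(1) For every $\phi$, some of these runs have bounded matrices and are not R-superlinear.

(2) The runs with $B_k$ and $B_k^{-1}$ bounded are all R-superlinear if and only if $\phi=0$. ■

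We end with a question that remains open. Conditions (C) and (S) can differ as soon as two functions are weakly active, whereas our examples use five. In our construction each step turns through an acute angle, measured by $-A$ on $H$, and a closed polygon with this property needs at least five vertices. We do not know whether another mechanism can produce linear convergence with two, three or four weakly active functions.
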